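# A SHORT PROOF OF THE CONTINUITY OF MAXIMUM-ENTROPY BASIS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Sukumar and Wets that maximum-entropy basis functions are continuous on the convex hull of the nodes. The hypotheses are theirs: the prior weights are continuous and non-negative, and each point of the hull is a convex combination of the nodes whose weights are positive at that point. The proof uses one explicit shift of a feasible point, the compactness of the simplex, and the continuity and strict convexity of $t\ln t$. Sukumar and Wets also assert that the constrained relative entropy functionals epi-converge. A two-node example shows that this assertion is false in general. Under the same hypotheses, we prove that the functionals epi-converge once their minimum values are subtracted, and we determine exactly when the subtraction can be omitted. It can be omitted, in particular, for positive priors and for semialgebraic priors.

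**Key words.** maximum entropy, relative entropy, meshfree basis functions, parametric optimization, epi-convergence

**AMS subject classifications.** 90C25, 90C31, 49J45, 65D05

## 1. Background and formulation.

Let $a^1,\dots,a^n$ be distinct nodes in $\mathbb R^d$, with convex hull $D=\operatorname{con}(a^1,\dots,a^n)$. A convex approximation scheme replaces a function on $D$ by a linear combination of non-negative basis functions $p_1,\dots,p_n$ that reproduce affine functions. Thus, at each $x\in D$, the vector of basis function values lies in the polytope

$$
\kappa(x)=\Big\{p\in\mathbb R^n_+\ \Big|\ \sum_{i=1}^n p_i=1,\ \ \sum_{i=1}^n p_i a^i=x\Big\}. \tag{1.1}
$$

This set usually contains many points. Selecting one by the principle of maximum entropy [10] was proposed in [2, 13]. The version with general prior weights, which follows the principle of minimum relative entropy [12], appears in [14].

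**1.1. Variational formulation.** Given weights $m_i:D\to\mathbb R_+$, the vector $p(x)$ is chosen to minimize $\sum_i p_i\ln(p_i/m_i(x))$ over $\kappa(x)$. It helps to separate the entropy from the prior. Put

$$
S(p)=\sum_{i=1}^n p_i\ln p_i,\qquad c_i(x)=-\ln m_i(x)\in(-\infty,\infty],
$$

with the conventions $0\ln 0=0$ and $\infty\cdot 0=0$. The function to be minimized on $\mathbb R^n$ is then

$$
f(x;p)=\begin{cases} S(p)+\sum_{i=1}^n c_i(x)\,p_i & \text{if } p\in\kappa(x),\\ \infty&\text{otherwise,}\end{cases} \tag{1.2}
$$

and we write

$$
p(x)=\operatorname{argmin} f(x;\cdot),\qquad \varphi(x)=\min f(x;\cdot).
$$

Weights with compact support are important in practice, because they give sparse system matrices. They are also the source of the difficulty, since $c_i$ blows up at the edge of the support of $m_i$.

**1.2. Earlier work.** For a fixed positive prior, the continuity of $p(\cdot)$ on all of $D$ is classical [3, p. 154]; see [17] for general continuous objectives. Arroyo and Ortiz [2] treated Gaussian priors. For any positive continuous priors, one can combine Berge's maximum theorem [4] with the continuity of the polyhedral mapping $\kappa$ [6, 16]. Related continuity results for projections of a varying reference measure, and for matrix scaling, are due to Gietl and Reffel [9].

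The closest work is that of Sukumar and Wets [15], who allow the weights to vanish. Under Assumption 2.2 below, their Theorem 2.5 states that if $x^\nu\to\bar x$ in $D$, then $\kappa(\bar x)\ne\emptyset$,

$$
p(x^\nu)\to p(\bar x), \tag{1.3}
$$

and

$$
f(x^\nu;\cdot)\xrightarrow{e} f(\bar x;\cdot). \tag{1.4}
$$

They derive (1.4) from the Lipschitz continuity of $\kappa$ [16] and a sum rule for epi-limits [11], and then deduce (1.3) from a theorem on the convergence of minimizers.

We prove the continuity statement (1.3) in full generality, using none of these tools. *The clause (1.4) cannot be proved as stated, because it is false* (Example 3.1). In its place we prove that (1.4) holds after each function is normalized to have minimum zero, and that (1.4) itself holds exactly when $\varphi(x^\nu)\to\varphi(\bar x)$.

The idea is to compare two feasible points at the same $x^\nu$, arranged so that the uncontrolled terms cancel. Its ingredients have precedents. Translating a feasible direction to nearby points exploits the locally conical shape of a polytope, as in [7]. Passing to the limit in a local optimality condition, rather than in the optimal value, is familiar from stability proofs in optimal transport; see [8] for the entropic case. Subtracting the minimum before taking an epi-limit is standard in asymptotic developments by $\Gamma$-convergence [1].

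## 2. Continuity of the basis functions.

We write $\operatorname{dom} g=\{p\mid g(p)<\infty\}$. From the theory of epi-convergence [11, Chapter 7] we need only the definition, and even that is not used for (1.3).

**Definition 2.1** (epi-convergence). *For functions $g^\nu,g:\mathbb R^n\to(-\infty,\infty]$, we write $g^\nu\xrightarrow{e}g$ when*

(i) *$\liminf_\nu g^\nu(u^\nu)\ge g(u)$ whenever $u^\nu\to u$, and*

(ii) *every $v$ is the limit of a sequence $v^\nu$ with $\limsup_\nu g^\nu(v^\nu)\le g(v)$.*

The following hypothesis is in force throughout. It is Assumption 2.1 of [15], without the requirement that no weight vanish identically.

**Assumption 2.2** (well-posedness). *The weights $m_i:D\to\mathbb R_+$ are continuous, and $x\in\operatorname{con}(a^i\mid m_i(x)>0)$ for every $x\in D$.*

Each $c_i:D\to(-\infty,\infty]$ is therefore continuous, and

$$
\operatorname{dom} f(x;\cdot)=\{p\in\kappa(x)\mid p_i=0 \text{ whenever } c_i(x)=\infty\}
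$$

is non-empty, compact and convex. On this set, $f(x;\cdot)$ is $S$ plus a linear function, so it is continuous and strictly convex. Hence $\kappa(x)\neq\emptyset$, the value $\varphi(x)$ is finite, and the minimizer $p(x)$ exists and is unique.

Given a sequence $x^\nu\to\bar x$ in $D$, we abbreviate $f^\nu=f(x^\nu;\cdot)$ and $\bar f=f(\bar x;\cdot)$.

**Lemma 2.3** (shifting a feasible sequence). *Let $u^\nu\in\operatorname{dom} f^\nu$ converge to $u$, and let $v\in\operatorname{dom}\bar f$. Then there are $v^\nu\to v$, with $v^\nu\in\operatorname{dom}f^\nu$ for large $\nu$, such that*

$$
f^\nu(u^\nu)-f^\nu(v^\nu)\ \to\ \bar f(u)-\bar f(v)\in(-\infty,\infty]. \tag{2.1}
$$

*Proof.* Passing to the limit in (1.1) gives $u\in\kappa(\bar x)$. Set

$$
v^\nu=u^\nu+t_\nu(v-u),\qquad t_\nu=\min\{u_i^\nu/u_i\mid u_i>0\}.
$$

Then $t_\nu\to1$, so $v^\nu\to v$. Also $u^\nu\ge t_\nu u$, so $v^\nu\ge0$. Since $u$ and $v$ satisfy the same linear equations, $v^\nu\in\kappa(x^\nu)$.

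The vectors $u^\nu$ and $v^\nu$ agree outside $J=\{i\mid u_i>0\text{ or }v_i>0\}$. For $i\in J$ and large $\nu$, the number $c_i(x^\nu)$ is finite: if $u_i>0$, this is because $u_i^\nu>0$, and if $v_i>0$, it is because $c_i(\bar x)<\infty$. So, for large $\nu$, we have $v^\nu\in\operatorname{dom} f^\nu$ and

$$
f^\nu(u^\nu)-f^\nu(v^\nu)=S(u^\nu)-S(v^\nu)+t_\nu\sum_{i\in J}(u_i-v_i)\,c_i(x^\nu).
$$

If $c_i(\bar x)<\infty$ for all $i\in J$, then (2.1) follows by continuity. Otherwise, each $i\in J$ with $c_i(\bar x)=\infty$ has $v_i=0<u_i$. Its term tends to $+\infty$, the remaining terms stay bounded, and $\bar f(u)=\infty$. Thus (2.1) holds again. □

The main result follows by choosing $u^\nu$ and $v$.

**Theorem 2.4** (continuity of the basis functions). *Under Assumption 2.2, let $x^\nu\to\bar x$ in $D$. Then $\kappa(\bar x)\ne\emptyset$, and:*

(a) *$p(x^\nu)\to p(\bar x)$, so the basis functions are continuous on $D$;*

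(b) *$f^\nu-\varphi(x^\nu)\xrightarrow{e}\bar f-\varphi(\bar x)$;*

(c) *$f^\nu\xrightarrow{e}\bar f$ if and only if $\varphi(x^\nu)\to\varphi(\bar x)$.*

*Proof.* We have already seen that $\kappa(\bar x)\ne\emptyset$.

(a) Let $u$ be the limit of a subsequence of $p(x^\nu)$. Apply the lemma along this subsequence, with $u^\nu=p(x^\nu)$ and $v=p(\bar x)$. The left side of (2.1) is non-positive, so $\bar f(u)\le\bar f(p(\bar x))$, and uniqueness gives $u=p(\bar x)$. As the unit simplex is compact, $p(x^\nu)\to p(\bar x)$.

(b) To check (i), let $u^\nu\to u$. Terms with $f^\nu(u^\nu)=\infty$ can be discarded, and there is nothing to prove unless infinitely many remain. The lemma with $v=p(\bar x)$ then gives

$$
f^\nu(u^\nu)-\varphi(x^\nu)\ \ge\ f^\nu(u^\nu)-f^\nu(v^\nu)\ \to\ \bar f(u)-\varphi(\bar x).
$$

To check (ii), we may assume $v\in\operatorname{dom}\bar f$. By (a), the lemma with $u^\nu=p(x^\nu)$ supplies $v^\nu\to v$ with $f^\nu(v^\nu)-\varphi(x^\nu)\to\bar f(v)-\varphi(\bar x)$.

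(c) If $\varphi(x^\nu)\to\varphi(\bar x)$, add these constants to (b). Conversely, suppose $f^\nu\xrightarrow{e}\bar f$. Condition (i) along $p(x^\nu)\to p(\bar x)$ gives $\liminf\varphi(x^\nu)\ge\varphi(\bar x)$, and condition (ii) at $p(\bar x)$ gives $\limsup\varphi(x^\nu)\le\varphi(\bar x)$. □

**Remark 2.5.** Nothing in these proofs is special to the logarithm. They apply to (1.2) whenever $S$ is continuous and strictly convex on the simplex, and the functions $c_i:D\to(-\infty,\infty]$ are continuous and are infinite exactly where the $m_i$ vanish.

## 3. Examples.

This section concerns only the clause (1.4). We first show in closed form that it can fail, and then identify priors for which it holds.

**Example 3.1** (failure of epi-convergence). Take $D=[0,1]$, with nodes $a^1=0$ and $a^2=1$. Let $m_i(x)=w(x-a^i)$, where $w$ is the usual $C^\infty$ bump function

$$
w(r)=\exp\Big(-\frac1{1-r^2}\Big)\ \text{ if }|r|<1,\qquad w(r)=0\ \text{ otherwise.}
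$$

Both weights are positive on $(0,1)$, and each is positive at its own node. So Assumption 2.2 holds, as does Assumption 2.1 of [15]. The set $\kappa(x)$ is the single point $(1-x,x)$. For $0<x<1$,

$$
c_1(x)=\frac1{1-x^2},\qquad c_2(x)=\frac1{x(2-x)},
$$

and therefore

$$
\varphi(x)=(1-x)\ln(1-x)+x\ln x+\frac1{1+x}+\frac1{2-x}.
$$

As $x\searrow0$, this tends to $3/2$, whereas $\varphi(0)=c_1(0)=1$. Hence, if $x^\nu\searrow0$, every sequence $v^\nu$ satisfies

$$
\liminf_\nu f^\nu(v^\nu)\ge \tfrac32>1=f\big(0;(1,0)\big).
$$

Condition (ii) of Definition 2.1 fails at $v=(1,0)$, and (1.4) is false. If we add a node at $-1$ with the same weight profile, the same computation gives a failure at an interior point of $D$.

The proof in [15] uses the claim that, when $m_i(\bar x)=0$, the $i$th coordinates of the approximating feasible points are eventually zero. In the example, $m_2(0)=0$ but $p_2(x^\nu)=x^\nu>0$, and $c_2(x^\nu)p_2(x^\nu)\to1/2$. The example also shows that the general case of (1.3) cannot come from a theorem which, like Berge's, would give the continuity of $\varphi$ as well.

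Such terms are the only obstruction to (1.4). For a given sequence $x^\nu\to\bar x$, put

$$
I_0=\{i\mid m_i(\bar x)=0\},\qquad R^\nu(q)=\sum_{i\in I_0}c_i(x^\nu)\,q_i .
$$

**Proposition 3.2** (a test for epi-convergence). *Under Assumption 2.2, $f^\nu\xrightarrow{e}\bar f$ if and only if there are $q^\nu\in\operatorname{dom}f^\nu$ with $R^\nu(q^\nu)\to0$.*

*Proof.* For large $\nu$, we have $c_i(x^\nu)\ge1$ for all $i\in I_0$, so $R^\nu(q)\ge\sum_{i\in I_0}q_i\ge0$ on $\mathbb R^n_+$. Moreover, if $q^\nu\in\operatorname{dom}f^\nu$ converges to $q\in\operatorname{dom}\bar f$, then (1.2) gives

$$
f^\nu(q^\nu)=\bar f(q)+R^\nu(q^\nu)+o(1). \tag{3.1}
$$

In particular, by Theorem 2.4(a),

$$
\varphi(x^\nu)=\varphi(\bar x)+R^\nu(p(x^\nu))+o(1).
$$

With Theorem 2.4(c), this proves necessity. It also shows that $\liminf\varphi(x^\nu)\ge\varphi(\bar x)$ always holds.

For sufficiency, pass to a subsequence along which $\varphi(x^\nu)$ tends to its upper limit and $q^\nu$ tends to some $q\in\kappa(\bar x)$. Since $R^\nu(q^\nu)\to0$, the vector $q$ vanishes on $I_0$. So $q\in\operatorname{dom}\bar f$, and $f^\nu(q^\nu)\to\bar f(q)$ by (3.1). Theorem 2.4(b) gives

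$$
\liminf_\nu\big(f^\nu(q^\nu)-\varphi(x^\nu)\big)\ge\bar f(q)-\varphi(\bar x),
$$

that is, $\limsup\varphi(x^\nu)\le\varphi(\bar x)$. Now apply Theorem 2.4(c). □

The second part of the next corollary is the only place where we use results from the literature. We need two standard facts [5, Proposition 2.2.4 and Corollary 2.6.7].

- *Tarski–Seidenberg theorem.* A set defined by a first-order formula in semialgebraic data is semialgebraic.
- *Łojasiewicz inequality.* If $g$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $h$ does, then $|g|\le C|h|^{1/N}$ for some $C>0$ and some integer $N\ge1$.

**Corollary 3.3** (positive and semialgebraic priors). *Under Assumption 2.2, let $x^\nu\to\bar x$ in $D$. Then $f^\nu\xrightarrow{e}\bar f$ in each of the following cases:*

(a) *$x^\nu\in\operatorname{con}(a^i\mid m_i(\bar x)>0)$ for large $\nu$, which is automatic if all weights are positive at $\bar x$;*

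(b) *all weights are semialgebraic on $D$.*

*Proof.* (a) For large $\nu$, choose $q^\nu\in\kappa(x^\nu)$ vanishing on $I_0$. By the continuity of the weights, $q^\nu\in\operatorname{dom}f^\nu$ eventually. Since $R^\nu(q^\nu)=0$, Proposition 3.2 applies.

(b) Let $q(x)$ minimize $|q|^2+\sum_i q_i/m_i(x)$ over $\operatorname{dom}f(x;\cdot)$, where terms with $q_i=0$ are read as zero. The mapping $q(\cdot)$ is continuous by Remark 2.5, and semialgebraic by the Tarski–Seidenberg theorem. Since $q_i$ vanishes wherever $m_i$ does, the Łojasiewicz inequality gives $q_i\le Cm_i^{1/N}$ on $D$. Because $s^{1/N}\ln s\to0$ as $s\searrow0$, we obtain $R^\nu(q(x^\nu))\to0$, and Proposition 3.2 applies. □

Case (a) covers the uniform and Gaussian priors used in the computations of [15]. Case (b) covers the compactly supported quartic prior used there, for any nodal set on which it satisfies Assumption 2.2. For these priors, both (1.3) and (1.4) hold as originally stated.
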